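# Attracting Cycles and Stalling in Long-Step Interior Point Methods for Second-Order Cone Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the long-step method of Kuo and Mittelmann for second-order cone programming (SOCP), the centering parameter is the $p$-th power of the last ratio of duality measures, and the step is the largest one allowed by a neighborhood $N(\gamma)$. It is shown that this method can stall at a positive duality gap whenever $p>1$ and $\gamma\le\min\{1/8,1/(4p)\}$, a range that contains their heuristics H2, H3 and H4. The cause is an attracting cycle of the Nesterov–Todd centering step. For a strictly complementary, nondegenerate solution with at most one boundary block, a dimension count decides whether feasible runs can stall at arbitrarily small gaps. When they can, they do so from an open set of feasible initial points if the initial centering parameter is near 1. Moreover, for every initial centering parameter there is a strictly feasible problem on which the method stalls from the standard initial point. Capping the centering parameter gives an $O(k\log\varepsilon^{-1})$ iteration bound for $k$ cones.

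**Keywords:** interior point method, second-order cone programming, centering parameter, failure of convergence

## 1. Introduction and definitions

Long-step interior point methods for SOCP are well understood when the centering parameter $\sigma$ stays away from 0 and 1. Tsuchiya [10] proved an $O(k\log\varepsilon^{-1})$ bound for the Nesterov–Todd (NT) direction [8] in a neighborhood defined by smallest eigenvalues. Yamashita and Yang [12] recently obtained the corresponding bound for homogeneous arc-search methods in semidefinite programming. Kuo and Mittelmann [6] use the larger neighborhood of Andersen, Roos and Terlaky [2], and compute $\sigma$ from the progress of the previous iteration. A short step then pushes $\sigma$ toward 1, so the method depends on centering steps to make long steps possible again. We ask whether they do. They need not, even for a least-norm problem in the plane.

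Other failures of interior point methods are known. Cartis [4] gave examples for a Mehrotra-type corrector, and Wächter and Biegler [11] for a nonconvex problem. Muramatsu and Vanderbei [7] gave a semidefinite program on which several affine-scaling directions fail, although the NT direction succeeds on it. Bruin et al. [3] found stable periodic orbits in a process modeling primal-dual affine scaling. Here the problem is convex, the direction is the plain NT direction, and all iterates are feasible and lie in a fixed neighborhood of the central path. To our knowledge, neither the cycle nor the convergence of the rules in [6] has been studied before.

This section defines the method and states the results. Section 2 constructs the cycle, Section 3 derives stalling from it, and Section 4 contains the convergence proofs.

Consider

$$\min\{c^Tx \mid Ax=b,\ x\in K\},\qquad \max\{b^Ty\mid A^Ty+s=c,\ s\in K\},\tag{1.1}$$

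where $A$ is $m\times n$ of full row rank and $K=K^1\times\cdots\times K^k$. Each block $K^i$ is a half-line or a quadratic cone. We write quadratic cones in rotated form, $2x_1x_2\ge\|x_{3:n_i}\|^2$ with $x_1,x_2\ge0$, and set $Qx=(x_2,x_1,-x_{3:n_i})$ and $e=(1,1,0,\dots,0)/\sqrt2$. For a half-line, $Q=e=1$.

**Definition 1.1.** For an interior pair $(x,s)$ in one block, let

$$P=x^TQx,\quad R=s^TQs,\quad D=\sqrt{PR},\quad r=\sqrt{P/R},\quad x^{-1}=Qx/P.$$

The NT scaling $W$ is the symmetric positive definite automorphism of the block with $Wx=W^{-1}s=:v$. Thus $v^TQv=D$. The NT equation with target $\omega$ is

$$W\triangle x+W^{-1}\triangle s=\omega v^{-1}-v.\tag{1.2}$$

The homogeneous model adds a half-line block $(\tau,\kappa)$. Its residuals are $Ax-b\tau$, $A^Ty+s-c\tau$ and $b^Ty-c^Tx-\kappa$, and its duality measure is $\mu=(x^Ts+\tau\kappa)/(k+1)$. For $0<\gamma<1$, the neighborhood $N(\gamma)$ consists of the interior points with $D\ge\gamma\mu$ in all $k+1$ blocks.

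**Algorithm 1.2** ([6, Section 4.2]). *Given $p>1$, $\sigma_0\in(0,1)$ and a point in $N(\gamma)$, repeat for $N=0,1,\dots$:*

1. *Find the direction that satisfies (1.2) in every block with $\omega=\sigma_N\mu_N$ and whose full step multiplies the residuals by $\sigma_N$.*
2. *Take the largest step $\alpha_N\in[0,1]$ that ends in $N(\gamma)$.*
3. *Set $\sigma_{N+1}=(\mu_{N+1}/\mu_N)^p$.*

The heuristics H2, H3 and H4 of [6] have $p=2,3,4$ and $\gamma=10^{-3}$. Write $\eta=1-\sigma$. By [2], the direction is unique and

$$\triangle x^T\triangle s+\triangle\tau\triangle\kappa=0,\qquad \mu(\alpha)=(1-\alpha\eta)\mu .\tag{1.3}$$

The residuals decrease by the same factor as $\mu$. A run *stalls* if $\inf_N\mu_N>0$.

An initial point is *feasible* if it satisfies the constraints of (1.1), $\tau=1$ and $\kappa=x^Ts/k$. Substitution shows that then $\triangle\tau=0$ and $\triangle\kappa=-\eta\mu$. Hence $\tau=1$ and $\kappa=\mu=x^Ts/k$ throughout the run, and we omit this block. Feasible runs are invariant under $(x,s)\mapsto(Gx,\lambda G^{-T}s)$, where $G$ is a blockwise automorphism of $K$ and $\lambda>0$.

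Let $(x^*,s^*)$ be a strictly complementary solution. After an automorphism, each of its blocks is $(e,0)$, $(0,e)$, or a *boundary block*

$$x^{*i}=(1,0,0,\dots,0),\qquad s^{*i}=(0,1,0,\dots,0).$$

Split the coordinates as $\mathbf R^n=V_1\oplus V_{1/2}\oplus V_0$. Here $V_1$ contains the blocks $(e,0)$ and the first coordinate of each boundary block. Similarly, $V_0$ contains the blocks $(0,e)$ and the second coordinate of each boundary block. Let $V^i$ be the part of $V_{1/2}$ in block $i$, and let $L=\ker A$.

**Definition 1.3.** A strictly complementary solution is *regular* if $L\cap V_1=\{0\}$ and $L^\perp\cap V_0=\{0\}$. These are the usual nondegeneracy conditions [1]. Let $U$ be the projection of $L\cap(V_1\oplus V_{1/2})$ onto $V_{1/2}$, and let $U'$ be its orthogonal complement in $V_{1/2}$. A boundary block $i$ is *two-sided* if $U\cap V^i$ and $U'\cap V^i$ are both nonzero.

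At a regular solution, $\dim U=n-m-\dim V_0$. If there is exactly one boundary block, it is therefore two-sided if and only if

$$\dim V_1<m<n-\dim V_0.\tag{1.4}$$

For $k=1$ this reads $2\le m\le n-2$. Our results on stalling assume

$$p>1,\qquad 0<\gamma\le\min\{1/8,\ 1/(4p)\}.\tag{1.5}$$

**Theorem 1.4.** *Let (1.1) have a regular solution.*

*(a) Assume (1.5) and that some block is two-sided. There is $\delta\in(0,1/8)$ with the following property. For every $\bar\mu>0$ there is a nonempty, relatively open set of feasible initial points in $N(\gamma)$, with $\mu_0<\bar\mu$, from which all runs with $\eta_0<\delta$ satisfy*

$$\alpha_N<7\gamma/2,\qquad \mu_N\ge(1-4\eta_0)\mu_0\qquad\text{for all }N.\tag{1.6}$$

*(b) Assume that there is at most one boundary block and no two-sided block. For all $p>1$ and $\gamma\in(0,1)$ there is $\bar\mu>0$ such that no feasible run with $\mu_0<\bar\mu$ stalls, whatever $\sigma_0\in(0,1)$ is.*

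Part (a) also applies to the adaptive rule [6, Algorithm 4.3], which is H2 with $\gamma=10^{-4}$ as long as $\sigma\ge0.9$. The next result shows that a perfectly centered start gives no protection.

**Theorem 1.5.** *Assume (1.5). For every $\sigma_0\in(0,1)$ there is a problem with one four-dimensional cone and finitely many half-lines for which the standard point $x=s=e$, $y=0$, $\tau=\kappa=1$ is feasible and the run from it stalls.*

**Theorem 1.6.** *Let $p>1$ and $\gamma,\bar\sigma\in(0,1)$. Replace step 3 by $\sigma_{N+1}=\min\{\bar\sigma,(\mu_{N+1}/\mu_N)^p\}$. From any point of $N(\gamma)$, feasible or not, $\mu$ and the residuals are reduced by a factor $\varepsilon\le1/2$ in $O(k\log\varepsilon^{-1})$ iterations. The constant depends only on $p$, $\gamma$ and $\bar\sigma$.*

## 2. Existence of an attracting cycle for the centering step

We first remove the scaling matrix from (1.2).

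**Lemma 2.1.** *In a quadratic block, (1.2) holds if and only if there are scalars with $\beta+\beta'=1+\omega/D$ such that*

$$\triangle x+\beta x=rQ(\triangle s+\beta's),\qquad s^T\triangle x+x^T\triangle s=\omega-x^Ts.\tag{2.1}$$

**Proof:** Put $d=x+rQs$. The explicit formula for the NT scaling [2, 10] can be written $W^{-2}=dd^T/(d^Ts)-rQ$. Equation (1.2) is equivalent to

$$\triangle x+W^{-2}\triangle s+x-\omega Qs/R=0.$$

This gives the first equation in (2.1), with $\beta=1+d^T\triangle s/d^Ts$. Its inner product with $s$ gives the second. Conversely, the first equation makes the left side above a multiple of $d$, and the second makes it orthogonal to $s$. Since $d^Ts>0$, it vanishes. □

Next we magnify the problem at a regular solution. The scale $\sqrt\mu$ on $V_{1/2}$ is familiar from the local analysis of semidefinite problems [5, 9]. Let $G_t$ multiply $V_1,V_{1/2},V_0$ by $1,t^{-1},t^{-2}$, respectively. The map

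$$(x,s)\mapsto(G_tx,\ t^{-2}G_t^{-1}s)\tag{2.2}$$

preserves $K\times K$, fixes $(x^*,s^*)$, divides $\mu$ by $t^2$ and replaces $L$ by $L_t=G_tL$.

**Lemma 2.2.** *As $t\to0$, $L_t$ converges to $L_0=U\oplus V_0$.*

**Proof:** By regularity, $L$ projects onto $V_0$, and $L\cap(V_1\oplus V_{1/2})$ projects bijectively onto $U$. Extend a basis of this intersection to a basis of $L$. Apply $tG_t$ to the first group of vectors and $t^2G_t$ to the second. The images converge to bases of $U$ and $V_0$. □

We call the problem with $x\in x^*+L_0$ and $s\in s^*+L_0^\perp$ the *limit problem*. In a block $(e,0)$ it has $x^i=e$ and $\triangle s^i=\omega e-s^i$. Blocks $(0,e)$ are symmetric. In a boundary block it has

$$x^i=(1,\xi,u),\qquad s^i=(\zeta,1,w).$$

The scalars $\xi,\zeta$ are free. The vectors $u$ of all boundary blocks together form an element of $U$, and the vectors $w$ form an element of $U'$. Put $g=\xi+\zeta$ and $z=\xi-\zeta$. In coordinates, Lemma 2.1 reads

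$$\begin{aligned}
\beta&=r\beta',\qquad \beta+\beta'=1+\omega/D,\\
\triangle u+r\triangle w&=-\beta(u+w),\\
(1+r)\triangle z&=-2\beta z+(r-1)\triangle g,\\
\triangle g+w^T\triangle u+u^T\triangle w&=\omega-g-u^Tw,
\end{aligned}\tag{2.3}$$

with $P=g+z-\|u\|^2$ and $R=g-z-\|w\|^2$. The central pair for $\mu=1$ is $x_c=(1,\frac12,0)$, $s_c=(\frac12,1,0)$.

**Example 1.** The least-norm problem

$$\min\{x_2\mid x_1=1,\ x_4=0,\ x_3^2+x_4^2\le2x_1x_2\}\tag{2.4}$$

is its own limit problem. Its feasible pairs are $x=(1,\xi,u,0)$, $s=(\zeta,1,0,w)$ with scalars $u,w$, and (2.3) gives $\triangle u=-\beta u$, $\triangle w=-\beta'w$.

Start with $\xi=\zeta=\mu/2$ and $u=w=\sqrt{(1-\gamma)\mu}$. Then $\beta=\beta'=(1+\sigma/\gamma)/2$, and a step is admissible exactly when $(1-\alpha\beta)^2\le1-\alpha\eta$. For $\gamma\le10^{-3}$ and $\sigma\ge0.1$ this gives

$$\alpha=\frac{4\gamma(1+\gamma)\sigma}{(\gamma+\sigma)^2}<0.041 .$$

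The new point has the same form, with the signs of $u$ and $w$ reversed. For $p\le4$ we get $\eta_{N+1}\le p\alpha_N\eta_N\le0.164\,\eta_N$. Thus $\mu_N>0.95\,\mu_0$ for all $N$ whenever $\sigma_0\ge0.1$.

This example uses an exact primal-dual symmetry. We now construct a different cycle, which survives perturbation.

**Definition 2.3.** The *centering map* $\Phi$ uses the target $\omega=1$ and takes the largest step in $[0,1]$ that ends at an interior point with $D\ge\gamma$ in all blocks. A *trap* is a compact set $\Gamma$, on which $\mu=1$, with two properties.

(i) Near $\Gamma$, the step length is less than $7\gamma/2$ and varies continuously under perturbations of the point, the direction and the lower bound on $D$.

(ii) $\Gamma$ has arbitrarily small open neighborhoods $\Omega$ with $\Phi(\overline\Omega)\subset\Omega$.

**Lemma 2.4.** *If $\gamma\le1/8$ and block 1 is two-sided, then the limit problem has a trap. For (2.4), it contains a linearly stable orbit of period four through a point with $uw\ne0$, $D=\gamma$ and $r\ge6$.*

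**Proof:** *The cycle.* For $q\in[1/2,1)$, put $r=(1+q)/(q(1-q))\ge6$. The function $r(1-q^2)/(r^2-q^2)$ equals $18/143>1/8$ at $q=1/2$ and tends to 0 as $q\to1$. Choose $q$ so that it equals $\gamma$, and set

$$\bar w=\sqrt{\frac{r^2-1}{r^2-q^2}},\qquad \bar u=q\bar w,\qquad a=1+\frac1q,\qquad a'=1-q.$$

Then $1-\bar u^2=\gamma r$, $1-\bar w^2=\gamma/r$ and $a=ra'$.

Let $U_1=U\cap V^1$ and $U_1'=U'\cap V^1$. Let $\Gamma$ consist of the points whose other blocks are central with $\mu=1$, and whose first block has

$$g=1,\quad z=0,\quad u\in U_1,\quad w\in U_1',\quad \{\|u\|,\|w\|\}=\{\bar u,\bar w\}.$$

By (2.3), only $u$ and $w$ move, with $\triangle u=-\beta u$ and $\triangle w=-\beta'w$. Put

$$\alpha^*=\frac{(a+a')\gamma}{1+\gamma}<\frac{7\gamma}{2}.$$

If $\|u\|=\bar u$, then $\alpha^*\beta=a$ and $\alpha^*\beta'=a'$. The step $\alpha^*$ maps $(u,w)$ to $(-u/q,\,qw)$ and so exchanges the two norms. At the new point $a$ and $a'$ change roles, and two steps give $(-u,-w)$.

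Along each step, $\log D$ is strictly concave and equals $\log\gamma$ at $0$ and at $\alpha^*$. Hence $\alpha^*$ is a simple root of $PR=\gamma^2$. Every larger step has $PR<\gamma^2$ or leaves $K\times K$. These facts persist under perturbation, which proves (i) and shows that $\Phi$ is smooth near $\Gamma$.

*Reduction.* Let $h\in V_{1/2}$ collect the vectors $u+w$; it determines all $u$ and $w$. Split $V_{1/2}=U_1\oplus U_1'\oplus Z$ orthogonally. Orthogonal maps of $U_1$ and of $U_1'$ are symmetries of the problem, so we may replace these two components of $h$ by their norms. Then $\Gamma$ becomes an orbit of period two. We show that the Jacobian of $\Phi^2$ there has spectral radius less than 1. Reflection of $Z$ is also a symmetry, so the $Z$-variables decouple in the Jacobian.

*Variables outside $Z$.* To first order, one step multiplies $g-1$ and the deviations in the other blocks by $1-\alpha^*$. When these vanish, it multiplies $z$ by $1-2aa'/(a+a')$. This factor lies in $(-1,1)$ because $0<a'<1$.

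There remains the plane of the two norms. It is mapped into the curve $D=\gamma$, which we parametrize by $u(r)=\sqrt{1-\gamma r}$, $w(r)=\sqrt{1-\gamma/r}$. Write the image of $(u(r),w(r))$ as $(w(\tilde r),u(\tilde r))$. The relation $\beta=r\beta'$ becomes

$$1+\frac{w(\tilde r)}{u(r)}=r\Big(1-\frac{u(\tilde r)}{w(r)}\Big).$$

On the cycle,

$$c_2:=\frac{d\log w}{d\log r}=\frac{1-q^2}{2(r^2-1)},\qquad c_1:=-\frac{d\log u}{d\log r}=\frac{r^2c_2}{q^2}.$$

Logarithmic differentiation gives $E\,d\log\tilde r+F\,d\log r=0$, where

$$E=\frac{qc_1}{1-q}-\frac{c_2}{1+q},\qquad F=1+\frac{qc_2}{1-q}-\frac{c_1}{1+q}.$$

Since $q\ge1/2$ and $r\ge6$,

$$\begin{aligned}
2(r^2-1)(E-F)&=(1-q^2)(1+r^2/q^2)>0,\\
2(r^2-1)(E+F)&=r^2(1+q)(3q-1)/q^2-(1-q)(3+q)>0.
\end{aligned}$$

The eigenvalues of $\Phi^2$ on this plane are therefore $0$ and $(F/E)^2<1$.

*Variables in $Z$.* Outside block 1 we have $r=\beta=1$, so those components of $h$ are multiplied by $1-\alpha^*$. On $Z\cap V^1$, equation (2.3) gives

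$$(H+r(I-H))\triangle h=-\beta h,$$

where $H$ is the compression to $Z\cap V^1$ of the orthogonal projection onto $U$. This subspace meets $U$ and $U'$ only in 0, so each eigenvalue $\lambda$ of $H$ lies in $(0,1)$. Put

$$e_1=\frac\lambda a+\frac{1-\lambda}{a'},\qquad e_2=\frac\lambda{a'}+\frac{1-\lambda}{a}.$$

Two steps multiply the corresponding eigenvector by

$$\Big(1-\frac1{e_1}\Big)\Big(1-\frac1{e_2}\Big)=1-\frac{1/a+1/a'-1}{e_1e_2}.$$

This is less than 1 because $a'<1$. It exceeds $(1-a)(1-a')=-1$ because $e_1e_2>1/(aa')$.

*Property (ii).* In a suitable norm, every small ball $B$ about one point of the reduced orbit satisfies $\Phi^2(\overline B)\subset B$. Take a small neighborhood $B'$ of $\Phi(\overline B)$ with $\Phi(\overline{B'})\subset B$. Let $\Omega$ be the preimage of $B\cup B'$ under the reduction. □

## 3. Stalling of the long-step method

### 3.1. Problems with a two-sided block

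The next lemma shows that a trap captures Algorithm 1.2.

**Lemma 3.1.** *Assume (1.5). Consider problems depending on a parameter $t\to0$, with iterates described by common coordinates $\psi$. Suppose that the blocks, $\mu$ and the direction depend continuously on $(\psi,\omega,t)$, and that the centering map for $t=0$ has a trap $\Gamma$. Then (1.6) holds whenever $t$, $\eta_0$ and the distance from $\psi_0$ to $\Gamma$ are small enough.*

**Proof:** Fix $\Omega$ as in (ii), so small that (i) holds on $\overline\Omega$. An iteration differs from $\Phi$ only through $t$, the target $\sigma\mu$, and the bound $\gamma(1-\alpha\eta)\mu$ on $D$. By compactness there is $\delta_1>0$ such that an iteration from $\overline\Omega$ ends in $\Omega$, with $\alpha<7\gamma/2$, provided $t,\eta,|\mu-1|\le\delta_1$. As long as this holds,

$$\eta_{N+1}=1-(1-\alpha_N\eta_N)^p\le p\alpha_N\eta_N\le\tfrac78\eta_N,$$

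and hence

$$1\ge\frac{\mu_{N+1}}{\mu_0}\ge1-\sum_{j\le N}\alpha_j\eta_j\ge1-28\gamma\eta_0\ge1-4\eta_0 .$$

If $\psi_0\in\Omega$, $|\mu_0-1|\le\delta_1/2$ and $\eta_0\le\delta_1/8$, the conditions persist by induction. □

**Proof of Theorem 1.4(a):** Apply (2.2). By Lemma 2.2 there are orthogonal matrices $O_t\to I$ with $O_tL_0=L_t$. They provide common coordinates in $L_0\times L_0^\perp$, so Lemmas 2.4 and 3.1 apply. Every neighborhood of $\Gamma$ contains points that satisfy the inequalities of $N(\gamma)$ strictly, for instance points just before the end of a step. A neighborhood of such a point remains in $N(\gamma)$ for small $t$. In the original variables it has $\mu_0=O(t^2)$. □

**Example 2.** The portfolio model [6, (3.8)] maximizes a linear return over $x\in\mathbf R^d_+$, subject to $\sum x_i=1$ and $\|\Sigma^{1/2}x\|\le\rho$, where $\Sigma$ is positive definite. In standard form, $n=2d+1$ and $m=d+2$. Suppose that the solution is regular, the risk bound is active, and $j$ assets are held. Then $\dim V_1=j+1$ and $\dim V_0=d-j+1$. Under (1.5), Theorem 1.4 and (1.4) show that feasible runs can stall at arbitrarily small gaps exactly when $j\ge3$.

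### 3.2. The standard initial point

We now build a problem on which the method first takes full steps and drives $\sigma$ toward 0. It then lands near the cycle, where one very short step sends $\sigma$ close to 1.

**Proof of Theorem 1.5:** *Coordinates.* Let $(\bar x,\bar s)$ be the point of the cycle for (2.4) given by Lemma 2.4, and let $L$ be the null space in (2.4). NT scaling, a rotation and a diagonal automorphism bring this pair to the form

$$\bar x=(1,\bar\xi,0,0),\quad \bar s=(\bar\zeta,1,0,0),\qquad \bar\xi+\bar\zeta=1,\quad 4\bar\xi\bar\zeta=\gamma^2,\quad\bar\xi<\bar\zeta .$$

We keep the name $L$ for the transformed subspace. Put $f=(0,\frac12,0,0)$ and $f'=(\frac12,0,0,0)$. We need two facts about these vectors.

First,

$$f\notin L,\qquad f'\notin L^\perp.\tag{3.1}$$

Indeed, $f=(Q\bar s-\bar x)/(2(\bar\zeta-\bar\xi))$, and $rQs$ transforms like $x$ under automorphisms. In the coordinates of (2.4), $f$ thus lies in the span of $(1,\frac12,u,0)$ and $(1,\frac12,0,-w)$. This span meets $L=\{x_1=x_4=0\}$ only in 0. The argument for $f'$ is symmetric.

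Second, the same formula shows that in the coordinates of (2.4) the first entry of $f$ is

$$\frac{r\sqrt{\bar\zeta/\bar\xi}-1}{2(\bar\zeta-\bar\xi)}>\frac52,\tag{3.2}$$

where $r\ge6$ is the value in Lemma 2.4.

*The problem.* Let $M$ be a positive integer, $t=1/M$, and let $\mathbf 1\in\mathbf R^M$ be the vector of ones. Add variables $x',x''\in\mathbf R^M_+$ with dual slacks $s',s''$. Define the primal and dual affine spaces by

$$\begin{aligned}
x&=\bar x+(\theta-1)f+\ell,& x'&=\theta\mathbf 1,& x''&=(1-tf'^Tx)\mathbf 1,\\
s&=\bar s+(\theta'-1)f'+\ell',& t\mathbf 1^Ts'&=1-tf^Ts,& t\mathbf 1^Ts''&=\theta',
\end{aligned}$$

where $\ell\in L$, $\ell'\in L^\perp$ and $\theta,\theta'\in\mathbf R$. Their dimensions are $3$ and $2M+1$. Since $f^Tf'=0$, the inner product of a primal and a dual direction equals $\triangle\ell^T\triangle\ell'=0$. Hence these spaces define a pair (1.1).

By symmetry, a run from a central point keeps the entries of $s'$ equal, and likewise those of $s''$. It is described by $\psi=(\ell,\ell',\theta,\theta')$, with

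$$\mu=\frac{t\,x^Ts+\theta(1-tf^Ts)+\theta'(1-tf'^Tx)}{2+t}.$$

The six linear equations for $\triangle\psi$ extend continuously to $t=0$. There they give $\triangle\theta=\omega-\theta$ and $\triangle\theta'=\omega-\theta'$, after which (1.2) determines $\triangle\ell$ and $\triangle\ell'$ uniquely. Thus the direction is continuous at $t=0$. By the implicit function theorem, so is the central point for a fixed $\mu_0>1$.

For $t=0$, the centering map multiplies $\theta-1$ and $\theta'-1$ by $1-\alpha$. On $\theta=\theta'=1$ it is the centering map of (2.4). The orbit of period four therefore remains linearly stable and is a trap. It suffices to reach any given neighborhood of it with $t$ and $\eta$ as small as we please.

*Full steps.* First let $t=0$, so that $\theta=\theta'=\mu$ along the run. For $\mu\ge1$, multiply the coordinates of $x$ by $(1,\mu^{-1},\mu^{-1/2},\mu^{-1/2})$ and those of $s$ by $(\mu^{-1},1,\mu^{-1/2},\mu^{-1/2})$. Let $E_\mu$ be $\sqrt\mu$ times the norm of the rescaled $(\ell,\ell')$, so that $E_1$ is the Euclidean norm. By (3.1), $|\ell_2|$ and $|\ell_1'|$ are bounded by a constant times the norm of the other entries. Hence

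$$E_{\mu'}\le CE_\mu\qquad(1\le\mu'\le\mu).\tag{3.3}$$

Here and below, constants depend only on the chosen cycle.

The rescaled pair is $(x_c,s_c)+O(\mu^{-1}+\mu^{-1/2}E_\mu)$. The rescaled target is $\sigma$, and the part of the direction due to $\triangle\theta,\triangle\theta'$ becomes $(-\eta f,-\eta f')$. By Lemma 2.1, this part solves (1.2) exactly at $(x_c,s_c)$. The remaining terms $W\triangle\ell$ and $W^{-1}\triangle\ell'$ are orthogonal, so each is bounded by the residual that this part leaves in (1.2). For large $\mu$ and $E_\mu\le1$ we obtain

$$E_\mu(\triangle\ell,\triangle\ell')\le C\big(E_\mu(\ell,\ell')+\mu^{-1/2}\big).\tag{3.4}$$

The central point has $E_\mu\le C\mu^{-1/2}$. This follows from the implicit function theorem at $(x_c,s_c)$, applied uniformly over the compact set of two-dimensional subspaces.

Full steps give $\sigma_j=\sigma_0^{p^j}$ and $\mu_{j+1}=\sigma_j\mu_j$. For a large integer $J$, choose $\mu_0$ so that these formulas give $\mu_J=\sigma_J^{-1/2}$, and start at the central point. By (3.3), (3.4) and induction, the $j$-th iterate satisfies

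$$E_{\mu_j}\le C_1^{\,j+1}\sigma_J^{1/4}\qquad(j\le J).$$

This bound tends to 0 uniformly in $j\le J$ as $J\to\infty$, because $\sigma_J$ decays doubly exponentially. So the iterates are nearly central and the first $J$ full steps are admissible. By (3.3) and (3.4), $(\ell,\ell')$ also tends to 0 uniformly along the next search segment.

Now choose $M=M(J)\ge J$ so large that these statements hold for $t=1/M$ as well, with $\theta-\mu$ and $\theta'-\mu$ tending to 0 along that segment. All limits below are for $J\to\infty$.

*Landing.* On the line $\ell=\ell'=0$, $\theta=\theta'=\mu$, we have

$$PR-\gamma^2\mu^2=(1-\gamma^2)(\mu^2-1).$$

Points of this line are strictly inside $N(\gamma)$ for $\mu>1$ and strictly violate its inequality for $0\le\mu<1$. A full step would reach $\sigma_J\mu_J\to0$. Therefore $\mu_{J+1}\to1$, iterate $J+1$ tends to the chosen point of the cycle, and $\sigma_{J+1}=(\mu_{J+1}/\mu_J)^p\to0$.

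*The short step.* The next direction tends to the one at $(\bar x,\bar s)$ with $t=\omega=0$. It has $\triangle x\in-f+L$, so by (3.2) it leaves the cone before $\alpha=2/5$. The NT-scaled points along it have the form $(1-\alpha/2)v\pm\alpha d$. Write

$$(v+\lambda d)^TQ(v+\lambda d)=\gamma(1+\lambda\rho_1)(1+\lambda\rho_2),$$

where $\rho_1,\rho_2$ are real because $v$ is interior. Leaving the cone before $2/5$ forces $\max|\rho_i|\ge2$. While both points are in the cone and $\alpha>0$,

$$\frac{P(\alpha)R(\alpha)}{\gamma^2(1-\alpha)^2}=\prod_{i=1}^2\Big(1+\frac{\alpha^2}{1-\alpha}\big(\tfrac14-\rho_i^2\big)\Big)<1,$$

since the two factors are nonnegative and their sum is less than 2. Thus every positive step is strictly inadmissible in the limit, and $\alpha_{J+1}\to0$. Iterate $J+2$ therefore tends to the cycle, while $\sigma_{J+2}\to1$. For large $J$, Lemma 3.1 shows that the run stalls.

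Finally, apply the NT scaling of the initial point and divide both sets of variables by $\sqrt{\mu_0}$. The initial pair becomes $(e,e)$, and the problem can be written with $b=Ae$ and $c=e$. □

## 4. Convergence of the long-step method

### 4.1. Step length and the capped rule

The existence of a step in $N(\gamma)$ is treated in [6, Lemma 2.5]. We need a bound that is independent of the data. The bounds for eigenvalue neighborhoods do not give it directly, since in $N(\gamma)$ a squared eigenvalue of $v$ may be of order $\mu/k$.

**Lemma 4.1.** *At any point of $N(\gamma)$ and for any $\sigma\in(0,1]$, all steps with*

$$0\le\alpha\le\frac{\sigma\gamma^2(1-\gamma)}{5(k+1)}$$

*are admissible.*

**Proof:** Scale the point so that $\mu=1$, and put $\Lambda=(k+1)/\gamma^2$. In each block let $G=\|v^{-1}\|^2=\|v\|^2/D^2$. Then $G\ge1/D$, and the sum of $G$ over the blocks is at most $\Lambda$. Let $d_x=W\triangle x$ and $d_s=W^{-1}\triangle s$. Summing over all blocks, (1.2) and (1.3) give

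$$\sum(\|d_x\|^2+\|d_s\|^2)\le\sigma^2\Lambda+(1-2\sigma)(k+1)\le\Lambda .$$

Fix a block. For $d=d_x$ or $d_s$, write $(v+\alpha d)^TQ(v+\alpha d)=D(1+\alpha\rho_1)(1+\alpha\rho_2)$ with real $\rho_i$. Then

$$\rho_1+\rho_2=2d^Tv^{-1},\qquad \rho_1^2+\rho_2^2=4(d^Tv^{-1})^2-\frac{2d^TQd}{D}\le6G\|d\|^2.$$

The four numbers obtained from $d_x$ and $d_s$ have sum $2(\sigma G-1)$, and their squares have sum at most $6G\Lambda\le6\Lambda^2$. Thus $|\alpha\rho_i|\le1/2$, and the block stays interior.

We use $\log(1+\lambda)\ge\lambda-\lambda^2$ for $|\lambda|\le1/2$, together with $\log\mu(\alpha)\le-\alpha\eta$ and $\sigma-3\alpha\Lambda\ge\sigma\gamma$. These give

$$\log\frac{D(\alpha)}{\mu(\alpha)}\ge\log D+\alpha\big(G(\sigma-3\alpha\Lambda)-\sigma\big)\ge\log D+\alpha\sigma\Big(\frac\gamma D-1\Big).$$

The right side is at least $\log\gamma$, because $\log(\gamma/D)\le\gamma/D-1\le0$ and $\alpha\sigma\le1$. □

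**Proof of Theorem 1.6:** Either iteration $N$ halves $\mu$, or $\min\{\bar\sigma,2^{-p}\}\le\sigma_{N+1}\le\bar\sigma$. In the second case, Lemma 4.1 gives $\alpha_{N+1}\eta_{N+1}\ge c_0/(k+1)$, with $c_0\in(0,1)$ depending only on $p,\gamma,\bar\sigma$. Any two consecutive iterations therefore multiply $\mu$ and the residuals by at most $1-c_0/(k+1)$. □

### 4.2. Problems without a two-sided block

**Proof of Theorem 1.4(b):** Suppose there is a sequence of stalling feasible runs whose limits $\mu_\infty$ tend to 0. In each run $\sigma_N\to1$, so Lemma 4.1 eventually gives $\alpha_N\ge\alpha_{\min}:=\gamma^2(1-\gamma)/(10(k+1))$. Each run also has infinitely many steps with $\alpha_N<1$. Otherwise $\sigma_{N+1}=\sigma_N^p$ would hold eventually and force $\sigma_N\to0$.

Rescale each run by (2.2) with $t^2=\mu_\infty$. By Lemma 2.2, the rescaled problems have interior feasible pairs $(\tilde x,\tilde s)$ that converge to the central pair of the limit problem. The identity $\tilde s^Tx+\tilde x^Ts=x^Ts+\tilde x^T\tilde s$ then bounds their late iterates uniformly.

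In each run choose a sufficiently late index with $\alpha_N<1$, and renumber it as 0. A diagonal subsequence converges to a bounded sequence $\dots,\psi_{-1},\psi_0$ in $N(\gamma)$ for the limit problem. This sequence has $\mu=\omega=1$ and step lengths in $[\alpha_{\min},1]$. We claim that $\psi_0$ is central.

A bounded quantity that contracts uniformly at every step vanishes on such a sequence. So all non-boundary blocks are central. In the boundary block, if there is one, we may assume $w=0$, after interchanging primal and dual if necessary. Then $\triangle g=1-g$, so $g=1$. Now $R=1-z\in(0,2)$, and (2.3) gives $\triangle u=-\beta u$ and $\triangle z=-\chi z$, where

$$\beta=\frac{1+D}{R+D},\qquad \chi=\frac{2R(1+D)}{(R+D)^2}=\frac{2(1+D)}{2(1+D)-\|u\|^2}.$$

The two expressions for $\chi$ show that $1\le\chi\le2/R$. If $z>0$, its next value is at most $(1-\alpha_{\min})z$. If $z\le0$, its next value is at most $|z|(1-|z|)/(1+|z|)\le1/4$. Hence $z\le1/4$ on the whole sequence.

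Since $\beta$ lies between $1$ and $1/R$, it follows that $1/2\le\beta\le4/3$. Thus $u$ contracts uniformly and vanishes. Then $\chi=1$, so $z=0$, which proves the claim.

At $\psi_0$ the direction is zero and all inequalities of $N(\gamma)$ are strict. The full step is therefore admissible at the iterates that converge to $\psi_0$. This contradicts their choice. □

## 5. Conclusion

For $\gamma\le1/8$, NT centering with the largest step has an attracting cycle in the limit problem of every regular solution with a two-sided block. Its steps are shorter than $7\gamma/2$. The rule $\sigma_{N+1}=(\mu_{N+1}/\mu_N)^p$ answers these short steps with still more centering, and if also $\gamma\le1/(4p)$, its total progress is finite. Any cap $\bar\sigma<1$ removes the failure.

The effect is not peculiar to the neighborhood of [2]. For feasible runs with $k=1$, $N(\gamma)$ is the usual eigenvalue neighborhood with parameter $1-\sqrt{1-\gamma^2}$.

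The results concern the method as stated, with exact largest steps in exact arithmetic, and do not conflict with the successful experiments in [6]. Theorem 1.5 is proved by a limit argument and gives no explicit problem size or final gap. We have not determined the largest $\gamma$ for which stalling is possible, or what happens when there are several boundary blocks and none is two-sided.

## References

1. F. Alizadeh and D. Goldfarb, "Second-order cone programming," Mathematical Programming Ser. B, vol. 95, pp. 3–51, 2003.
2. E.D. Andersen, C. Roos, and T. Terlaky, "On implementing a primal-dual interior-point method for conic quadratic optimization," Mathematical Programming Ser. B, vol. 95, pp. 249–277, 2003.
3. H. Bruin, R. Fokkink, G. Gu, and C. Roos, "On the chaotic behavior of the primal-dual affine-scaling algorithm for linear optimization," arXiv:1409.6108, 2014.
4. C. Cartis, "Some disadvantages of a Mehrotra-type primal-dual corrector interior point algorithm for linear programming," Applied Numerical Mathematics, vol. 59, pp. 1110–1119, 2009.
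5. M. Kojima, M. Shida, and S. Shindoh, "Local convergence of predictor-corrector infeasible-interior-point algorithms for SDPs and SDLCPs," Mathematical Programming, vol. 80, pp. 129–160, 1998.
6. Y.-J. Kuo and H.D. Mittelmann, "Interior point methods for second-order cone programming and OR applications," Computational Optimization and Applications, vol. 28, pp. 255–285, 2004.
7. M. Muramatsu and R.J. Vanderbei, "Primal-dual affine-scaling algorithms fail for semidefinite programming," Mathematics of Operations Research, vol. 24, pp. 149–175, 1999.
8. Y. Nesterov and M.J. Todd, "Self-scaled barriers and interior-point methods for convex programming," Mathematics of Operations Research, vol. 22, pp. 1–42, 1997.
9. M. Preiß and J. Stoer, "Analysis of infeasible-interior-point paths arising with semidefinite linear complementarity problems," Mathematical Programming, vol. 99, pp. 499–520, 2004.
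10. T. Tsuchiya, "A convergence analysis of the scaling-invariant primal-dual path-following algorithms for second-order cone programming," Optimization Methods and Software, vols. 11/12, pp. 141–182, 1999.
11. A. Wächter and L.T. Biegler, "Failure of global convergence for a class of interior point methods for nonlinear programming," Mathematical Programming, vol. 88, pp. 565–574, 2000.
12. M. Yamashita and Y. Yang, "A one-factorization predictor-corrector long-step arc-search method and a curvature-amplified variant for semidefinite programming with a homogeneous self-dual embedding," arXiv:2609.34275, 2026.
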